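# Sample-Path Speedup by Averaging and a Critical Dimension for Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when averaging speeds up a stochastic approximation algorithm along its sample paths, in the sense that the error of the average divided by the error of the iterate tends to zero almost surely. Consider a convergent algorithm in $\mathbb R^d$ with a smooth regression function, a linearly stable root, step size $an^{-\alpha}$ with $\frac12<\alpha<1$, and centered i.i.d. noise with all moments and nonsingular covariance. We prove that a speedup occurs if and only if $d\ge5$, and that its exact polynomial order is then $(1-\alpha)(d-4)/(2d-4)$. For $d\le4$ the ratio is almost surely unbounded. We also settle the case of singular covariance, where one exceptional four-dimensional case appears. For linear problems with Gaussian noise, we show that for almost every root no post-filter of the iterates achieves a better order of speedup.

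**Keywords:** stochastic approximation, averaging, sample-path speedup, lower envelope, critical dimension.

## 1. Introduction

Since the work of Ruppert [R] and of Polyak and Juditsky [PJ], averaging has been the standard way to accelerate stochastic approximation. With step size of order $n^{-\alpha}$, $\frac12<\alpha<1$, the error of the iterate $x_n$ has order $n^{-\alpha/2}$ in distribution, while that of the arithmetic average $\bar x_n$ has order $n^{-1/2}$. Wang, Chong, and Kulkarni [WCK] point out that such statements do not compare the two errors on a given sample path. They give deterministic examples in which averaging fails to reduce the error, and they close by asking for a characterization of the situations in which a speedup occurs.

Much is now known about almost sure rates. Noise conditions for a prescribed rate are given in [CWK]. Laws of the iterated logarithm and quadratic strong laws are proved in [Pe1, MP] for the iterates and in [Pe2] for their average. A polynomial gap between worst-case almost sure rates of last and averaged iterates is obtained in [OPW]. These results describe how *large* the errors can be. The question in [WCK] depends instead on how *small* the error of the iterate can be, and to our knowledge it has not been answered even for linear problems with Gaussian noise.

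In this paper, we answer the question in the almost sure sense for step sizes $an^{-\alpha}$. For $\frac12<\alpha<1$, we treat convergent nonlinear algorithms whose noise admits a Gaussian approximation, a class that includes stochastic gradient methods with i.i.d. data under moment conditions. If the noise covariance is nonsingular, a speedup occurs exactly when $d\ge5$. For $d\le4$, the average is infinitely often worse than the iterate by an arbitrarily large factor. We find the exact order of the speedup for every nonzero covariance, and it is always smaller than the order $(1-\alpha)/2$ suggested by the central limit theorem (see Theorem 1).

We then show that two natural remedies fail. For nonsingular Gaussian noise and a regression function with a nonzero quadratic bias, larger steps ($\alpha\le\frac12$) give a speedup exactly when $\alpha d>2$, and hence never for $d\le4$ (see Theorem 2). For linear problems with Gaussian noise, no other weighting, and indeed no function of the observed iterates, improves the order for more than a null set of roots (see Theorem 3). This last result is a probabilistic counterpart of the negative results on convergence acceleration in [DG].

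The number five has a simple heuristic explanation. The rescaled iterates resemble an Ornstein–Uhlenbeck process at time $t\asymp n^{1-\alpha}$, and on this scale the error of the average is $t^{-1/2}$. For $d\ge3$ the process enters a ball of radius $r$ at rate $r^{d-2}$, and $\int^\infty t^{-(d-2)/2}dt$ is finite exactly when $d\ge5$. Our use of hitting probabilities and the Borel–Cantelli lemma follows the escape-rate argument of Dvoretzky and Erdős [DE].

In Section 2, we define the speedup exponent and linearize the algorithm. In Section 3, we determine how closely the iterates return to the root. In Section 4, we prove the three theorems. Section 5 contains some closing remarks.

## 2. Speedup and Linearization

We study the algorithm
$$x_{n+1}=x_n-a_nf(x_n)+a_ne_n,\qquad a_n=an^{-\alpha},\tag{1}$$
where $a>0$, $0<\alpha<1$, $x_1\in\mathbb R^d$ is fixed, and $f:\mathbb R^d\to\mathbb R^d$ is a Borel function with root $x^*$. Put
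$$\bar x_n=\frac1n\sum_{k=1}^nx_k,\qquad R_n=\frac{\|\bar x_n-x^*\|}{\|x_n-x^*\|}.$$
A ratio with zero denominator is taken to be $\infty$.

**Definition 1.** Averaging has *speedup exponent* $\sigma\ge0$ if, almost surely, $n^sR_n\to0$ for all $0\le s<\sigma$ and $\limsup_n n^\sigma R_n=\infty$.

Thus a positive exponent gives $R_n\to0$, and exponent $0$ means that $\limsup_n R_n=\infty$.

As in [WCK], the *weighted average* of a sequence $\boldsymbol u=\{u_n\}$ is defined by $(\mathcal A_a\boldsymbol u)_n=(1-a_n)(\mathcal A_a\boldsymbol u)_{n-1}+a_nu_n$, with $(\mathcal A_a\boldsymbol u)_0=0$. We use the following assumptions.

**(A1)** $f(x)=A(x-x^*)+O(\|x-x^*\|^2)$ as $x\to x^*$, and all eigenvalues of $A$ have positive real part.

**(A2)** $x_n\to x^*$ almost surely.

**(A3)** $e_n=\xi_n+\eta_n$, where the $\xi_n$ are i.i.d. $N(0,\Sigma)$ with $\Sigma\ne0$, and $(\mathcal A_a\boldsymbol\eta)_n=o(n^{-1/2})$ almost surely.

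The sequence $\boldsymbol\eta$ may depend on $\boldsymbol\xi$ and on the iterates in any way. Proposition 1 below shows that (A3) does not require Gaussian data when $\alpha>\frac12$.

Except in Section 4.3, we take $x^*=0$. The letters $c,C$ denote positive constants that do not depend on time indices. We write
$$\rho(x)=f(x)-Ax,\qquad S_n=\sum_{k\le n}\xi_k,\qquad t_n=\sum_{k<n}a_k,\qquad \Phi_{n,k}=\prod_{j=k}^{n-1}(I-a_jA).$$
By Lyapunov's theorem, there are a norm $|\cdot|$ and a $\mu>0$ such that $|I-a_nA|\le1-2\mu a_n$ for large $n$. Moreover,
$$\|\Phi_{n,k}\|\le Ce^{-\mu(t_n-t_k)},\qquad \sum_{k\le n}a_ke^{-\mu(t_n-t_k)}k^{-\nu}=O(n^{-\nu}).\tag{2}$$
The second bound holds for every $\mu>0$ and every real $\nu$, as one sees by splitting the sum at $n/2$. It also holds with $o(k^{-\nu})$ on the left and $o(n^{-\nu})$ on the right.

The next two lemmas are of a standard kind; compare [CWK, Ke, Pe1].

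**Lemma 1.** *Let $w_{n+1}=(I-a_nA)w_n+a_nu_n$. Each of the following conditions implies $w_n=o(n^{-\nu})$:*

1. $u_n=o(n^{-\nu})$;
2. $(\mathcal A_a\boldsymbol u)_n=o(n^{-\nu})$;
3. $\sum_{k\le n}u_k=o(n^{\alpha-\nu})$.

*Proof.* Case 1 follows from (2). In case 2, let $v_n=(\mathcal A_a\boldsymbol u)_{n-1}$. Then $w_n-v_n$ satisfies the same recursion with input $(I-A)v_n$, so case 1 applies. In case 3, let $T_n=\sum_{k<n}u_k$. Then $w_n-a_nT_n$ satisfies the recursion with input $-a_nAT_n+(1-a_{n+1}/a_n)T_{n+1}$, and case 1 applies again. □

Define the Gaussian recursion
$$z_1=0,\qquad z_{n+1}=(I-a_nA)z_n+a_n\xi_n.\tag{3}$$
By (2), $E\|z_n\|^2=O(a_n)$. Gaussian tail bounds and the Borel–Cantelli lemma give $z_n=o(n^{-\alpha/2+\epsilon})$ and $S_n=o(n^{1/2+\epsilon})$ almost surely, for every $\epsilon>0$.

**Lemma 2.** *Under (A1–3), almost surely and for every $\epsilon>0$,*
$$x_n=o(n^{-\alpha/2+\epsilon}),\tag{4}$$
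$$x_n-z_n=o(n^{-1/2})+o(n^{-\alpha+\epsilon}),\tag{5}$$
$$nA\bar x_n=S_n-\sum_{k\le n}\rho(x_k)+o(\sqrt n).\tag{6}$$
*If $\alpha>\frac12$ or $f$ is linear, then almost surely*
$$x_n=z_n+o(n^{-1/2}),\qquad \sqrt n\,\bar x_n=A^{-1}S_n/\sqrt n+o(1).\tag{7}$$

*Proof.* Let $w_n$ solve the recursion of Lemma 1 with input $\eta_n$ and $w_1=x_1$. Then $w_n=o(n^{-1/2})$. The sequence $y_n=x_n-z_n-w_n$ solves the same recursion with input $-\rho(x_n)$ and $y_1=0$. By (A1) and (A2), eventually $|\rho(x_n)|\le\mu|x_n|$, and then
$$|y_{n+1}|\le(1-\mu a_n)|y_n|+\mu a_n|z_n+w_n|.$$
By (2), this gives (4). Hence $\rho(x_n)=o(n^{-\alpha+2\epsilon})$, and Lemma 1 gives (5). If $f$ is linear, then $y_n=0$.

Let $v_n=(\mathcal A_a\boldsymbol\eta)_{n-1}$ and $h_n=x_n-v_n$. Since $\eta_k=v_k+(v_{k+1}-v_k)/a_k$, we have
$$Ax_k=\xi_k-\rho(x_k)+v_k-(h_{k+1}-h_k)/a_k.$$
Here $\sum_{k\le n}v_k=o(\sqrt n)$. By summation by parts and (4), the last terms sum to $O(n^{\alpha/2+\epsilon})$, which is $o(\sqrt n)$ for small $\epsilon$. This proves (6). If $\alpha>\frac12$, then $\sum_{k\le n}\rho(x_k)=o(\sqrt n)$, and (7) follows. □

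Note that the proof of (4) uses only the weaker bound $(\mathcal A_a\boldsymbol\eta)_n=o(n^{-\alpha/2+\epsilon})$ for all $\epsilon>0$. We now verify (A3) for the usual algorithm with i.i.d. data.

**Proposition 1.** *Let $\alpha>\frac12$ and $x_{n+1}=x_n-a_nF(x_n,\omega_n)$, where the $\omega_n$ are i.i.d. and $f(x)=EF(x,\omega_1)$. Suppose that $\|F(x,\omega)-F(0,\omega)\|\le\ell(\omega)\|x\|$ for $\|x\|\le r_0$, where $r_0>0$. Suppose also that $\ell(\omega_1)$ and $F(0,\omega_1)$ have all moments, and that $\Sigma=\operatorname{Cov}F(0,\omega_1)\neq0$. If (A1) and (A2) hold, then (A3) holds on an extension of the probability space.*

*Proof.* Write $e_n=e_n^0+\chi_n$ with $e_n^0=-F(0,\omega_n)$. We use the following theorem of Einmahl [E]: centered i.i.d. vectors with a finite moment of order $p\ge4$ can be coupled with i.i.d. Gaussian vectors of the same covariance so that the partial sums differ by $O(n^{1/p})$ almost surely. Choose $1/p<\alpha-\frac12$. Lemma 1 with $A=I$ then gives $(\mathcal A_a(\boldsymbol e^0-\boldsymbol\xi))_n=o(n^{-1/2})$.

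Suppose that $x_n=o(n^{-\nu})$ almost surely, where $\nu\ge0$. The variables $\chi_n'=\chi_n\mathbf 1\{\|x_n\|\le r_0n^{-\nu}\}$ are martingale differences, have $L^q$ norm $O(n^{-\nu})$ for every $q$, and eventually equal $\chi_n$. By the inequalities of Burkholder and Minkowski and by (2), $(\mathcal A_a\boldsymbol\chi')_n$ has $L^q$ norm $O(n^{-\nu-\alpha/2})$. Changing finitely many inputs changes a weighted average by less than any power of $n$. The Borel–Cantelli lemma therefore gives
$$(\mathcal A_a\boldsymbol\chi)_n=o(n^{-\nu-\alpha/2+\epsilon})\quad\text{almost surely.}$$
With $\nu=0$, this yields (4), by the note above. We may then take $\nu=\alpha/2-\epsilon$, which gives $(\mathcal A_a\boldsymbol\chi)_n=o(n^{-1/2})$ for small $\epsilon$. □

## 3. Returns of the Iterates to the Root

The noise $\xi_n$ lies in $U=\operatorname{range}\Sigma$, and $z_n$ lies in the controllable subspace $V=U+AU+\cdots+A^{d-1}U$.

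**Definition 2.** Let $m=\dim U$ and $D=\dim V$. Define
$$\kappa=\begin{cases}D-2&\text{if }m\ge2,\\ D-\frac43&\text{if }m=1<D,\\ 0&\text{if }D=1,\end{cases}\qquad\qquad \gamma^*=\min\Big\{\frac{1-\alpha}{\kappa},\frac1D\Big\},$$
where $(1-\alpha)/0=\infty$. We call $\gamma^*$ the *return exponent*.

In this section, we show that the closest returns of $z_n$ to $0$ have polynomial order $n^{-\alpha/2-\gamma^*}$.

### 3.1. Hitting Probabilities

Let $N$ be a large power of $2$. For $N\le i\le4N$ we have $a_N/4\le a_i\le a_N$. For $N\le n\le l\le4N$, put
$$\zeta_{l,n}=\sum_{i=n}^{l-1}a_i\Phi_{l,i+1}\xi_i .$$
We first estimate its covariance. Part 3 below is a discrete form of the scaling of Brownian motion and its integral [Ko].

**Lemma 3.** *There is a $\tau_0\in(0,1)$ such that the following hold for large $N$, where $\tau=t_l-t_n$ and $K=a_N^{-1}\operatorname{Cov}\zeta_{l,n}$.*

1. *If $\tau\ge\tau_0$, then $c\|w\|^2\le w^TKw\le C\|w\|^2$ for $w\in V$.*
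2. *If $\tau\le\tau_0$, then $w^TKw\ge c\tau\|w\|^2$ for $w\in U$.*
3. *If $m=1<D$, there are fixed vectors $w_1,w_2$ such that, whenever $\tau\le\tau_0$ and $l-n\ge2$, the matrix $(w_i^TKw_j)_{i,j\le2}$ dominates $c\operatorname{diag}(\tau,\tau^3)$.*

*Proof.* Up to a factor between $\frac14$ and $1$, $w^TKw$ equals
$$\sum_{i=n}^{l-1}a_i\|\Sigma^{1/2}\Phi_{l,i+1}^Tw\|^2.\tag{8}$$
Let $s_i=t_l-t_{i+1}$. For $s_i\le1$ we have both $\Phi_{l,i+1}=I-s_iA+O(s_i^2)$ and $\Phi_{l,i+1}=e^{-s_iA}+O(a_N)$. The first expansion gives part 2 if $\tau_0$ is small.

For part 3, write $\Sigma=uu^T$. Since $D>1$, the vectors $u$ and $-Au$ are linearly independent. Let $w_1,w_2$ be dual to them. For $w=\theta_1w_1+\theta_2w_2/\tau$,
$$w^T\Phi_{l,i+1}u=\theta_1+\theta_2s_i/\tau+O(\tau\|\theta\|).$$
The $k=l-n\ge2$ numbers $s_i/\tau$ lie in $[0,1]$ and are at least $1/(4k)$ apart, so their empirical variance is at least $1/256$. Hence $k^{-1}\sum_i(\theta_1+\theta_2s_i/\tau)^2\ge c\|\theta\|^2$. Since $a_i\ge\tau/(4k)$, the sum (8) is at least $c\tau\|\theta\|^2$ if $\tau_0$ is small. This is part 3.

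Now fix $\tau_0$. The upper bound in part 1 follows from the first bound in (2). If $\tau\ge\tau_0$, the terms of (8) with $s_i\le\tau_0$ sum to
$$\int_0^{\tau_0}\|\Sigma^{1/2}e^{-sA^T}w\|^2ds+O(a_N\|w\|^2).$$
The integral vanishes only if $w$ is orthogonal to every $A^jU$, that is, to $V$. This gives the lower bound. □

Fix $\beta$ with $\alpha<\beta<\min\{1,2\alpha\}$, and let $L=\lceil N^\beta\rceil$. For $N\le n_0\le2N$, the *window* started at $n_0$ is the set of integers $W=[n_0+L,n_0+2L)$. Let $\{y_n\}_{n\ge n_0}$ follow the recursion in (3) from a point $y_{n_0}\in V$ with $\|y_{n_0}\|\le1$.

**Proposition 2.** *Fix $\gamma\ge\gamma^*$ and $\lambda>0$. Let $r=\lambda N^{-\gamma}$ and*
$$p=P\Big(\min_{n\in W}\|y_n\|\le r\sqrt{a_N}\Big).$$
*The following hold for large $N$, uniformly in $n_0$ and $y_{n_0}$.*

1. *If $\gamma=\gamma^*$, then $p\ge cL/(N\log N)$.*
2. *If $\gamma>\gamma^*$, then $p\le LN^{-1-\delta}$ for some $\delta>0$.*

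*Proof.* For $n_0+L\le n\le4N$, the vector $y_n/\sqrt{a_N}$ is Gaussian on $V$. Its mean is bounded, by (2) and $\beta>\alpha$, and its covariance satisfies part 1 of Lemma 3. Its density is therefore bounded above, and is bounded below on the unit ball. Let $Z$ count the $n\in W$ with $\|y_n\|\le r\sqrt{a_N}$. Then $cLr^D\le EZ\le CLr^D$.

*Part 1.* Let $q_{l,n}=\sup_vP(\|v+\zeta_{l,n}\|\le r\sqrt{a_N})$. By Lemma 3, $q_{l,n}\le Cr^D$ if $\tau\ge\tau_0$. If $\tau\le\tau_0$ and $l-n\ge2$, the same lemma gives $q_{l,n}\le C\psi(\tau)$, where
$$\psi(\tau)=\begin{cases}\min\{1,r^2/\tau\}&\text{if }m\ge2,\\ \min\{r/\sqrt\tau,\ r^2/\tau^2\}&\text{if }m=1<D,\\ r/\sqrt\tau&\text{if }D=1.\end{cases}$$
In the three cases, $\int_0^1\psi$ is $O(r^2\log N)$, $O(r^{4/3})$, and $O(r)$, respectively. Each of these is $O(r^{D-\kappa}\log N)$. Since $\psi$ is nonincreasing and successive values of $\tau$ differ by at least $a_N/4$,
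$$\sum_{l\in W,\ l>n}q_{l,n}\le C\big(1+a_N^{-1}r^{D-\kappa}\log N+Lr^D\big).$$
We have $y_l=\Phi_{l,n}y_n+\zeta_{l,n}$, with $\zeta_{l,n}$ independent of $y_n$. Hence $EZ^2$ is at most $C\,EZ$ times the last bracket, and
$$p\ge\frac{(EZ)^2}{EZ^2}\ge c\min\Big\{Lr^D,\ \frac{La_Nr^\kappa}{\log N},\ 1\Big\}.$$
By the definition of $\gamma^*$, both $r^D$ and $a_Nr^\kappa$ are at least $c/N$. This proves part 1.

*Part 2.* If $D\gamma>1$, use $p\le EZ$. Otherwise $D\gamma\le1$ and $\kappa\gamma>1-\alpha$, so $D>1$ and $(D-\kappa)\gamma<\alpha$. Put $h=r^2$ if $m\ge2$, and $h=r^{2/3}$ if $m=1$. For large $N$,
$$a_N\le r^{D-\kappa}\le h\le1,\qquad h^{3/2}\le r\le h^{1/2}.$$
Consider the grid of multiples of $\lceil h/a_N\rceil$ in $[n_0+L,n_0+3L]$. It has at most $CLa_N/h$ points. For $n\in W$, let $l$ be the first grid point with $l\ge n$. Then $t_l-t_n\le h$.

Let $Q$ be the orthogonal projection onto $U^\perp$. Since $Q\xi_i=0$ and $\Phi_{l,i+1}=I+O(h)$, we have $E\|\zeta_{l,n}\|^2\le Ca_Nh$ and $E\|Q\zeta_{l,n}\|^2\le Ca_Nh^3$. Fix $\epsilon>0$. By Gaussian tail bounds, outside an event of probability $O(N^{-2})$,
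$$\|\zeta_{l,n}\|\le N^\epsilon\sqrt{a_Nh},\qquad\|Q\zeta_{l,n}\|\le N^\epsilon\sqrt{a_Nh^3}\qquad\text{for all }n\in W.$$
If these bounds hold and $Z>0$, then some grid point $l$ satisfies
$$\|y_l\|\le CN^\epsilon\sqrt{a_Nh},\qquad\|Qy_l\|\le CN^\epsilon r\sqrt{a_N}.$$
For a given $l$, the density bound shows that this has probability at most $CN^{D\epsilon}h^{m/2}r^{D-m}$. In both cases $h^{m/2-1}r^{D-m}=r^\kappa$. Therefore
$$p\le CLN^{D\epsilon-\alpha-\kappa\gamma}+O(N^{-2}).$$
Since $\alpha+\kappa\gamma>1$, a small $\epsilon$ gives part 2. □

### 3.2. The Lower Envelope

To compare the iterate with the average, we must also control $S_n$ at the times of the close returns.

**Proposition 3.** *Almost surely:*

1. *$n^{\alpha/2+\gamma}\|z_n\|\to\infty$ for every $\gamma>\gamma^*$;*
2. *for every $u\in U$, the point $(0,u)$ is a limit point of $\big(n^{\alpha/2+\gamma^*}z_n,\ S_n/\sqrt n\big)$.*

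*Proof.* Recall that $z_n\to0$, so eventually $\|z_n\|\le1$.

*Part 1.* For each $N=2^j$, the range $[N+L,2N+2L)$ is covered by $O(N/L)$ windows, and these ranges cover all large integers. By Proposition 2 and the Markov property, the probability that one of these windows has $\|z_{n_0}\|\le1$ and $\min_W\|z_n\|\le N^{-\gamma}\sqrt{a_N}$ is $O(2^{-\delta j})$. Thus $\liminf n^{\alpha/2+\gamma}\|z_n\|>0$ almost surely. Applying this to all rational $\gamma>\gamma^*$ proves part 1.

*Part 2.* Fix $u\in U$ and $\lambda>0$. Let $J$ be the set of $j$ such that $\|S_n/\sqrt n-u\|<\lambda$ for all $n\in[2^{j-1},2^{j+1}]$. We may write $S_n=B(n)$ for a Brownian motion $B$ with covariance $\Sigma$. The scaling $B\mapsto B(2\,\cdot)/\sqrt2$ is ergodic, and the event $\sup_{1/2\le t\le2}\|B(t)/\sqrt t-u\|<\lambda$ has positive probability. By the ergodic theorem, $J$ has positive lower density. Hence
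$$\sum_{j\in J}\frac1j=\infty\quad\text{almost surely.}\tag{9}$$

For each $N=2^j$, use the starting times $n_0=N+2iL$, $0\le i<\lfloor N/(2L)\rfloor$. The intervals $[n_0,n_0+2L)$, over all $i$ and $j$, are disjoint. Let $\mathcal F_n=\sigma(\xi_k:k<n)$, and let $\Omega_{n_0}\in\mathcal F_{n_0+2L}$ be the event that
$$\|z_{n_0}\|\le1,\qquad\Big\|\frac{S_{n_0-1}}{\sqrt{n_0-1}}-u\Big\|<\lambda,\qquad\min_{n\in W}\|z_n\|\le\lambda N^{-\gamma^*}\sqrt{a_N}.$$
The first two conditions are $\mathcal F_{n_0}$-measurable. When they hold, Proposition 2 gives $P(\Omega_{n_0}\mid\mathcal F_{n_0})\ge cL/(Nj)$. So every large $j\in J$ contributes at least $c/j$ to the sum of these conditional probabilities. By (9) and the conditional Borel–Cantelli lemma, infinitely many of the events $\Omega_{n_0}$ occur.

Gaussian tail bounds show that, almost surely, $\max_{n\in W}\|S_n-S_{n_0-1}\|=O(\sqrt{L\log N})=o(\sqrt N)$, uniformly over the windows. The sequence in part 2 therefore has a limit point within $C\lambda$ of $(0,u)$. To finish, let $\lambda\to0$ along a sequence and let $u$ range over a countable dense subset of $U$. □

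### 3.3. The Nonlinear Recursion

When $\alpha\le\frac12$, the error in (5) is too large to transfer Proposition 3 to $x_n$. For Gaussian noise we can compare the laws of the two recursions instead of their paths.

**Proposition 4.** *Suppose that (A1) and (A2) hold, that $e_n=\xi_n$, and that $\Sigma$ is nonsingular. Then Proposition 3 holds with $x_n$ in place of $z_n$.*

*Proof.* Choose $\epsilon>0$ so that $\delta'=2\alpha-\beta-4\epsilon>0$, and let $\rho_N(x)=\rho(x)\mathbf 1\{\|x\|\le N^{-\alpha/2+\epsilon}\}$. For a given window, define
$$\tilde y_{n_0}=y_{n_0},\qquad\tilde y_{n+1}=(I-a_nA)\tilde y_n-a_n\rho_N(\tilde y_n)+a_n\xi_n.$$
Over the $2L$ steps following $n_0$, the law of $\tilde y$ has density
$$\Lambda=\exp\Big(\sum_n\langle g_n,\Sigma^{-1/2}\xi_n\rangle-\tfrac12\sum_n\|g_n\|^2\Big),\qquad g_n=-\Sigma^{-1/2}\rho_N(y_n),$$
with respect to the law of $y$. The $g_n$ are $\mathcal F_n$-measurable, and $\sum_n\|g_n\|^2\le CN^{-\delta'}$. Comparison with the exponential martingale of $qg_n$ gives $E\Lambda^q\le\exp(Cq^2N^{-\delta'})$ for $|q|\ge1$.

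Take $q=\pm N^{\delta'/2}$. By Markov's inequality, both $P(\Lambda<\frac12)$ and $E[\Lambda\mathbf 1\{\Lambda>2\}]$ are $O(N^{-2})$. The hitting probability $\tilde p$ of $\tilde y$ thus satisfies
$$p/2-O(N^{-2})\le\tilde p\le2p+O(N^{-2}).$$
So Proposition 2 holds for $\tilde y$.

Now repeat the proof of Proposition 3, using in each window the process $\tilde y$ started from $x_{n_0}$. By (4), almost surely these processes coincide with $x_n$ for all large $N$. □

## 4. Speedup of Stochastic Approximation

### 4.1. The Critical Dimension

We can now compute the speedup exponent. Let
$$\sigma=\max\Big\{0,\ \frac{1-\alpha}2-\gamma^*\Big\}.\tag{10}$$

**Theorem 1.** *Suppose that (A1–3) hold, and that either $\alpha>\frac12$ or $f$ is linear. Then averaging has the speedup exponent $\sigma$ given by (10). In particular, for $\alpha>\frac12$ the following are equivalent:*

1. *$R_n\to0$ almost surely;*
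2. *$\limsup_nR_n<\infty$ with positive probability;*
3. *$D\ge5$, or $D=4$ and $m=1$.*

*Proof.* We have $\frac12-\sigma=\min\{\frac12,\frac\alpha2+\gamma^*\}$. By (7) and Proposition 3, almost surely, for every $u\in U$,
$$(0,u)\ \text{ is a limit point of }\ \big(n^{1/2-\sigma}x_n,\ S_n/\sqrt n\big).\tag{11}$$
Take $u\ne0$. Along the corresponding subsequence, (7) gives $\sqrt n\,\bar x_n\to A^{-1}u\ne0$. Hence $n^\sigma R_n\to\infty$ along this subsequence.

Now let $0\le s<s'<\sigma$. Then $\frac12-s'>\frac\alpha2+\gamma^*$, so Proposition 3 and (7) give $n^{1/2-s'}\|x_n\|\to\infty$. Also $\sqrt n\,\bar x_n=o(n^{s'-s})$ by (7). Therefore $n^sR_n\to0$.

Finally, $\sigma>0$ if and only if $\kappa>2$ or $D(1-\alpha)>2$. The inequality $\kappa>2$ is condition 3. For $\alpha>\frac12$, the other inequality forces $D\ge5$. □

**Corollary 1.** *Suppose that (A1–3) hold, that $\alpha>\frac12$, and that $\Sigma$ is nonsingular. The speedup exponent is $0$ if $d\le4$, and is*
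$$\frac{1-\alpha}2\cdot\frac{d-4}{d-2}\qquad\text{if }d\ge5.$$

**Example 1.** Let $\alpha>\frac12$ and $f(x)=Ax$ with $A=\operatorname{diag}(1,2,3,4)$. Let the $e_n$ be independent standard normal multiples of $(1,1,1,1)^T$. Then $m=1$, $D=4$, and $\kappa=\frac83$, so the exponent is $(1-\alpha)/8$. Adding an independent Gaussian noise in any other direction, however small, makes $m=2$. The ratio $R_n$ is then almost surely unbounded.

The times at which averaging loses are rare. Recall from [WCK] that a sequence converges *with zero upper density* if it converges outside a set of indices of density zero. In this weaker sense, the order suggested by the central limit theorem is attained in every dimension.

**Proposition 5.** *Under the assumptions of Theorem 1, let $0\le s<(1-\alpha)/2$. Then almost surely $n^sR_n\to0$ with zero upper density.*

*Proof.* Choose $\epsilon>0$ with $s+2\epsilon<(1-\alpha)/2$, and let $J=\{n:\|z_n\|\le n^{-\alpha/2-\epsilon}\}$. Part 1 of Lemma 3, applied to $\zeta_{n,N}$ with $2N\le n\le4N$, gives $P(n\in J)=O(n^{-\epsilon})$. So $\sum_{n\in J}1/n<\infty$ almost surely, and $J$ has density zero by Kronecker's lemma. Outside $J$, (7) gives $R_n=O(n^{-(1-\alpha)/2+2\epsilon})$. □

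### 4.2. Larger Step Sizes

For linear $f$ and nonsingular Gaussian noise, Theorem 1 shows that larger steps can help. A speedup occurs for $d=4$ exactly when $\alpha<\frac12$, for $d=3$ exactly when $\alpha<\frac13$, and never for $d\le2$. It is known, however, that such steps can leave a bias of order $a_n$ in the average; see, for example, [LM]. We show that the bias caused by nonlinearity removes the gain.

**(A4)** $f(x)=Ax+H(x)+o(\|x\|^2)$ as $x\to0$, where the components of $H$ are quadratic forms. Moreover $b=EH(G)\ne0$, where $G\sim N(0,\Gamma)$ and $\Gamma=\int_0^\infty e^{-sA}\Sigma e^{-sA^T}ds$.

For given $A$ and $\Sigma$, the condition $b\ne0$ excludes only a proper linear subspace of the possible $H$.

**Theorem 2.** *Let $\alpha\le\frac12$, and let the $e_n$ be i.i.d. $N(0,\Sigma)$ with $\Sigma$ nonsingular. Suppose that (A1), (A2), and (A4) hold. Then the speedup exponent is $0$ if $\alpha d\le2$, and is $(\alpha d-2)/(2d-4)$ if $\alpha d>2$.*

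*Proof.* We first establish a quadratic strong law (compare [Pe1]). Fix a vector $w$ and let $X_k=\langle w,z_k\rangle^2$. The Riemann sum argument of Lemma 3, with the tail controlled by (2), gives $\operatorname{Cov}(z_k)/a_k\to\Gamma$. For $k\le l$, since the $z_k$ are jointly Gaussian,
$$\operatorname{Cov}(X_k,X_l)=2\big(w^T\Phi_{l,k}\operatorname{Cov}(z_k)w\big)^2\le Ca_k^2e^{-2\mu(t_l-t_k)}.$$
By (2), $\operatorname{Var}\sum_{k\le n}X_k=O(t_n)$. Chebyshev's inequality and the Borel–Cantelli lemma give $t_n^{-1}\sum_{k\le n}X_k\to w^T\Gamma w$ along indices $n_i$ with $t_{n_i}\sim i^2$. Since $X_k\ge0$, the full sequence converges as well.

By (4) and (5), $x_kx_k^T-z_kz_k^T=o(a_k)$. Hence $t_n^{-1}\sum_{k\le n}x_kx_k^T\to\Gamma$ almost surely, and (A4) gives $t_n^{-1}\sum_{k\le n}\rho(x_k)\to b$. Since $\alpha\le\frac12$, (6) becomes
$$n^\alpha A\bar x_n=n^{\alpha-1/2}\frac{S_n}{\sqrt n}-\frac{ab}{1-\alpha}+o(1).\tag{12}$$

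In particular, $\bar x_n=o(n^{-\alpha+\epsilon})$ for every $\epsilon>0$. Proposition 4 then gives $n^sR_n\to0$ for every $s<\alpha/2-\gamma^*$. Along the subsequence that Proposition 4 provides for $u=0$, the right side of (12) has a nonzero limit, so $n^{\alpha/2-\gamma^*}R_n\to\infty$. The speedup exponent is therefore $\max\{0,\alpha/2-\gamma^*\}$.

Here $D=d$ and $\kappa=\max\{0,d-2\}$. If $\alpha d\le2$, then $\gamma^*=1/d\ge\alpha/2$. Otherwise $\gamma^*=(1-\alpha)/(d-2)$, which gives the stated value. □

Combining Theorem 2 with Corollary 1, we see that for such problems no $\alpha\in(0,1)$ gives a speedup when $d\le4$. For $d\ge5$, the exponent is largest at $\alpha=\frac12$, where it equals $(d-4)/(4d-8)$.

### 4.3. Arbitrary Post-Filters

In [WCK], weighted averaging is viewed as a post-filter applied to the iterates. One may hope that another averaging sequence, or a nonlinear rule, avoids the restriction on the dimension.

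**Definition 3.** A *post-filter* is a sequence $\hat x_n=T_n(x_1,\dots,x_{n+1})$, where the $T_n$ are Borel maps into $\mathbb R^d$. They may depend on $A$, $\Sigma$, and the step sizes, but not on $x^*$.

**Theorem 3.** *Let $f(x)=A(x-x^*)$ with $A$ as in (A1), let the $e_n$ be i.i.d. $N(0,\Sigma)$ with $\Sigma\ne0$, and let $\sigma$ be given by (10). For every post-filter and Lebesgue-almost every $x^*\in\mathbb R^d$, almost surely,*
$$\limsup_{n\to\infty}\ n^\sigma\,\frac{\|\hat x_n-x^*\|}{\|x_n-x^*\|}\ \ge\ \begin{cases}1&\text{if }\sigma=0,\\ \infty&\text{if }\sigma>0.\end{cases}$$

*Proof.* Put $\xi_n=e_n$. Assumption (A2) holds because $x_n-x^*=\Phi_{n,1}(x_1-x^*)+z_n$. The iterates $x_1,\dots,x_{n+1}$ determine, and are determined by, the variables
$$Y_k=Ax_k+(x_{k+1}-x_k)/a_k=Ax^*+\xi_k,\qquad k\le n.$$
Fix $w\in U^\perp$. Make the root random by setting $Ax^*=w+\theta$, where $\theta\sim N(0,\Sigma)$ is independent of the noise. Let $\mathcal G_n=\sigma(Y_1,\dots,Y_n)$. Gaussian conditioning gives
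$$M_n:=E(x^*\mid\mathcal G_n)=x^*+\frac{A^{-1}(S_n-\theta)}{n+1}.$$
It also shows that $G_n=\sqrt{n+1}\,(x^*-M_n)$ is independent of $\mathcal G_n$ and has the law $N(0,A^{-1}\Sigma A^{-T})$. This law is symmetric, does not depend on $n$, and has no atom at $0$.

The variable $\Delta_n=n^{-\sigma}\sqrt{n+1}\,\|x_n-M_n\|$ is $\mathcal G_n$-measurable. Applying (11) with $u=0$ to $x_n-x^*$, for each value of $\theta$, we obtain
$$\liminf_n\Delta_n=0\quad\text{almost surely.}\tag{13}$$

Fix $\lambda>0$, with $\lambda<1$ if $\sigma=0$. Let $\Omega_n$ be the event $\|\hat x_n-x^*\|\le\lambda n^{-\sigma}\|x_n-x^*\|$, and put $v_n=\sqrt{n+1}\,(\hat x_n-M_n)$. On $\Omega_n$,
$$\|v_n-G_n\|\le\lambda\Delta_n+\lambda n^{-\sigma}\|G_n\|.$$
If $\langle v_n,G_n\rangle\le0$, the left side is at least $\|G_n\|$. Since $v_n$ is $\mathcal G_n$-measurable, symmetry gives
$$P(\Omega_n\mid\mathcal G_n)\le\tfrac12+P\big((1-\lambda n^{-\sigma})\|G_n\|\le\lambda\Delta_n\ \big|\ \mathcal G_n\big).$$
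By (13), $\liminf_nP(\Omega_n\mid\mathcal G_n)\le\frac12$ almost surely.

For any $n_1$, let $\Omega'=\bigcap_{n\ge n_1}\Omega_n$. Since $M_n\to x^*$, this event belongs to $\mathcal G_\infty$ up to a null set. Lévy's zero–one law gives
$$\mathbf 1_{\Omega'}=\lim_nP(\Omega'\mid\mathcal G_n)\le\liminf_nP(\Omega_n\mid\mathcal G_n)\le\tfrac12.$$
So $P(\Omega')=0$, and almost surely infinitely many of the $\Omega_n$ fail.

Letting $\lambda\uparrow1$ if $\sigma=0$, and $\lambda\uparrow\infty$ if $\sigma>0$, proves the assertion for the random root. The law of $\theta$ is equivalent to Lebesgue measure on $U$, and $w\in U^\perp$ was arbitrary. Fubini's theorem completes the proof. □

Note that Theorem 3 is sharp. The constant $1$ is attained by $\hat x_n=x_n$. Every order $0\le s<\sigma$ is attained by the arithmetic average, by Theorem 1. The exceptional set of roots cannot be removed, as a constant post-filter shows.

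## 5. Conclusion

We have determined the exact polynomial order of the almost sure speedup obtained by averaging, under (A1–3) for $\frac12<\alpha<1$, and for the Gaussian problems of Section 4.2 when $\alpha\le\frac12$. The speedup is limited by the close returns of the iterates to the root. For $\alpha>\frac12$ and nonsingular noise in dimension at most four, these returns are closer than the error of the average. In the linear Gaussian case, Theorem 3 shows that no post-filter can overcome them outside a null set of roots.

Our results are almost sure statements for random noise, and they do not characterize the individual deterministic noise sequences for which a speedup occurs. We have also treated only power step sizes. For other step sizes we expect the comparison of exponents to be replaced by a series test, but we have not proved this.

## References

[CWK] E. K. P. Chong, I.-J. Wang, and S. R. Kulkarni, "Noise conditions for prespecified convergence rates of stochastic approximation algorithms," *IEEE Transactions on Information Theory*, vol. 45, pp. 810–814, 1999.

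[DG] J.-P. Delahaye and B. Germain-Bonne, "Résultats négatifs en accélération de la convergence," *Numerische Mathematik*, vol. 35, pp. 443–457, 1980.

[DE] A. Dvoretzky and P. Erdős, "Some problems on random walk in space," in *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*, pp. 353–367, 1951.

[E] U. Einmahl, "Extensions of results of Komlós, Major, and Tusnády to the multivariate case," *Journal of Multivariate Analysis*, vol. 28, pp. 20–68, 1989.

[Ke] G. Kersting, "Almost sure approximation of the Robbins-Monro process by sums of independent random variables," *The Annals of Probability*, vol. 5, pp. 954–965, 1977.

[Ko] A. Kolmogorov, "Zufällige Bewegungen (zur Theorie der Brownschen Bewegung)," *Annals of Mathematics*, vol. 35, pp. 116–117, 1934.

[LM] C. K. Lauand and S. Meyn, "Revisiting step-size assumptions in stochastic approximation," arXiv:2405.17834, 2024.

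[MP] A. Mokkadem and M. Pelletier, "The compact law of the iterated logarithm for multivariate stochastic approximation algorithms," *Stochastic Analysis and Applications*, vol. 23, pp. 181–203, 2005.

[OPW] W. Ou, A. Paudice, and X. Wang, "Nearly tight almost sure convergence rates for the last iterate of SGD," arXiv:2611.24151, 2026.

[Pe1] M. Pelletier, "On the almost sure asymptotic behaviour of stochastic algorithms," *Stochastic Processes and their Applications*, vol. 78, pp. 217–244, 1998.

[Pe2] M. Pelletier, "Asymptotic almost sure efficiency of averaged stochastic algorithms," *SIAM Journal on Control and Optimization*, vol. 39, pp. 49–72, 2000.

[PJ] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM Journal on Control and Optimization*, vol. 30, pp. 838–855, 1992.

[R] D. Ruppert, "Efficient estimators from a slowly convergent Robbins-Monro process," Tech. Rep., School of Operations Research and Industrial Engineering, Cornell University, 1988.

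[WCK] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Weighted averaging and stochastic approximation," *Mathematics of Control, Signals, and Systems*, vol. 10, pp. 41–60, 1997.
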